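# How Many Subjects per Covariate? A log log n Threshold for Subgroup Treatment Effects in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference on the most vulnerable subgroup starts from root-$n$ estimates of covariate-adjusted log odds ratios. We ask how many subjects per covariate such estimates require when treatment is random and nothing is assumed about sparsity or the covariate distribution. With $n$ subjects and $p$ covariates, we show that the minimax error is

$$n^{-1/2}+\exp\{-\exp(\Theta(n/p))\}.$$

The upper bound holds for every design whose width, the number of covariate directions shared across a cut of the cohort, is at most $e^{cn/p}$ and $cn/\log^2 n$. The lower bound holds already at width one, with treatment assigned by a fair coin. Over designs of polylogarithmic width, root-$n$ estimation is therefore possible up to $p\asymp n/\log\log n$ and no further. Below this order we construct an asymptotically normal estimator that meets the semiparametric variance bound and gives asymptotically sharp intervals for the largest subgroup effect. At $p=2n/\log\log n$, no estimator has a polynomial worst-case rate. At any fixed ratio $p/n$, there are binary designs on which no estimator is uniformly consistent.

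## 1 Introduction

### 1.1 Motivation and objectives

Guo et al. (2022) search for the patient subgroup in which statins most increase the risk of type II diabetes. Their treatment variable is a randomly inherited allele, and their subgroup effects are coefficients in a logistic regression with several hundred covariates. They first construct root-$n$ normal estimates of these effects and then correct the largest estimate for the winner's curse. Their Assumption 2 allows the refitted model to have any size $o(n)$, and further high-level conditions control the remainder terms.

This leaves a basic question unanswered. Suppose the covariates are given, the model is correct and treatment is randomized. How many covariates can any method adjust for without losing the root-$n$ rate?

In linear regression, a constant number of subjects per covariate is enough. For logistic regression, the available answers depend on the method and the design. Classical likelihood theory needs $p^2/n\to0$ (Portnoy, 1988). The jackknife reaches $p\approx n^{2/3}$ (Lin et al., 2024). Gaussian designs permit $p$ proportional to $n$ (Sur and Candès, 2019; Zhao et al., 2022). Recent finite-sample results on the maximum likelihood estimator and the likelihood ratio concern the whole coefficient vector (Chardon et al., 2024, 2026).

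For stratified cohorts, the question is the incidental parameter problem of Neyman and Scott (1948). With $N$ strata of size $m$, first-order bias correction needs $m\gg N^{1/3}$ (Hahn and Newey, 2004). Higher-order methods reduce the bias to any fixed power of $1/m$ (Waterman and Lindsay, 1996; Dhaene and Jochmans, 2015; Bonhomme et al., 2024). Identified sets for average effects can shrink exponentially in $m$ (Chernozhukov et al., 2013). Even an exponentially small bias would call for $m$ of order $\log n$.

We have three objectives: (i) to find the minimax error as a function of $n/p$; (ii) to construct an efficient estimator that works up to the order at which root-$n$ estimation fails; and (iii) to use it for inference on the most vulnerable subgroup.

### 1.2 Overview of research methods and findings

The unavoidable error caused by the nuisance coefficients turns out to be *doubly* exponentially small in $n/p$. Thus order $\log\log n$ subjects per covariate are necessary, and this order is sufficient for every design of polylogarithmic width. This class includes stratified, nested and banded designs, together with polylogarithmically many shared covariates. The covariate values may be arbitrary real numbers. The same theorem gives root-$n$ estimation for completely unrestricted designs when $p\le cn/\log^2n$.

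The main step is a statement about prediction. The sufficient statistic for the nuisance coefficients may determine every outcome, and hence the number of treated cases. We show that rational functions of this statistic nevertheless cannot predict that number, even if their degree is exponential in the number of subjects per covariate. Their coefficients may depend on the treatment assignment in any way. Convex duality turns this fact into tests and estimating functions.

Several ingredients come from earlier work. Eliminating nuisance parameters through linear constraints on estimating functions underlies projected scores (Waterman and Lindsay, 1996) and functional differencing (Bonhomme, 2012; Dhaene and Weidner, 2023). Our prediction bound combines Warren's (1968) count of sign patterns with two ideas from communication complexity: the covering argument of Kremer et al. (1999) and the information bound for correlations of Hadar et al. (2019). The pilot estimator follows Le Cam (1973) and Birgé (2006). The lower bound is a quantitative moment-space argument of the kind used by Chamberlain (2010). The final calibration is due to Guo and He (2021).

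## 2 Study design and model setup

### 2.1 Study design

Subject $i$ has fixed covariates $x_i\in\mathbb R^p$, a treatment indicator $t_i\in\{0,1\}$ and an outcome $y_i\in\{0,1\}$. The pairs $(t_i,y_i)$ are independent. The propensities $\pi_i=\mathbb P(t_i=1)$ may be unknown and need not follow any model.

The cohort is divided into a fixed number $k$ of predefined subgroups with effects $\beta_1,\dots,\beta_k$. We estimate each effect from its own subgroup. Except when discussing $\beta_{\max}=\max_j\beta_j$, we therefore consider one subgroup and drop its index.

### 2.2 Model setup

The outcome model is

$$\operatorname{logit}\mathbb P(y_i=1\mid t_i)=\beta t_i+x_i^\top\gamma,\qquad i=1,\dots,n. \tag{1}$$

**Assumption 1.** For known constants $M\ge1$ and $\lambda\in(0,1/2]$, we have $|\beta|\le M$, $|x_i^\top\gamma|\le M$ and $\lambda\le\pi_i\le1-\lambda$ for all $i$.

Let $X$ be the design matrix. Its *width* is

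$$\min_{\text{orderings of the subjects}}\ \max_{i}\ \dim\{\operatorname{span}(x_1,\dots,x_i)\cap\operatorname{span}(x_{i+1},\dots,x_n)\}.$$

This is the pathwidth of the matroid of the rows (Kashyap, 2008). Throughout, $w\ge1$ is an integer upper bound on the width, and subjects are listed in an order that attains this bound.

The width never exceeds $p$. If each stratum has $p_1$ coefficients of its own and another $p_0$ coefficients are shared, the width is at most $p_0+p_1$, however many strata there are.

The letters $c,C$ denote positive constants depending only on $M$ and $\lambda$, unless stated otherwise.

### 2.3 Challenges in statistical inference

Randomization gives an exact test of $\beta=0$. It does not by itself determine a nonzero $\beta$, because unexplained variation in $x_i^\top\gamma$ attenuates the odds ratio. The classical remedy is to condition on the sufficient statistic for $\gamma$ (Cox, 1958). This remedy can fail in very simple designs.

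**Example 1 (Conditioning leaves no information).** Each stratum has $m$ subjects and its own slope on one continuous covariate, such as age. The $2^m$ possible values of $\sum_i x_iy_i$ in a stratum are almost surely distinct. The sufficient statistic therefore determines all outcomes, and the conditional likelihood is constant.

The example also suggests where a double exponential comes from. An estimating function has $2^m$ free values for each treatment assignment. Making its bias smaller than $e^{-D}$ takes only about $D$ linear constraints. The difficulty is to show, for every design, that exponentially many constraints leave the information about $\beta$ nearly intact.

## 3 Methodology

The procedure has integer tuning parameters $m,q,D,N_0$ and a truncation level $L$. Their values are given in Appendix A.

**Step 1 (Grouping).** *Cut the ordered cohort into $\lfloor n/m\rfloor$ consecutive groups of size $m$. Retain the $N$ groups whose covariates span a space of dimension at most $q$.*

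Within a retained group, write the covariates in an orthonormal basis of their span, so that $x_i,\gamma\in\mathbb R^q$. With sums taken over the group, put

$$S=\sum_i x_iy_i,\qquad T=\sum_i t_iy_i.$$

Let $\theta=(\gamma,\pi)$ range over the compact set allowed by Assumption 1 for this group. Write $P_{b,\theta}$ for the mass function of $(t,y)$ when the effect is $b$. Define

$$v_i=\Big\{\sum_{u,u'\in\{0,1\}}\frac1{\mathbb P(t_i=u,\ y_i=u')}\Big\}^{-1},\qquad V_{b,\theta}=\sum_i v_i. \tag{2}$$

The quantity $v_i$ is one subject's semiparametric information for a conditional log odds ratio (Tchetgen Tchetgen et al., 2010).

**Step 2 (Pilot estimate).** *Use the first $N_0$ retained groups. Let $h=\max\{(N_0m)^{-1/2},e^{-D}\}$, and take the grid $h\mathbb Z\cap[-M,M]$. For group $a$ and grid point $b$, let $\mathcal C_{a,b}$ be the convex hull of the allowed laws with $|\beta-b|\le h$.*

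*For each pair $b<b'$, choose $P_a\in\mathcal C_{a,b}$ and $P_a'\in\mathcal C_{a,b'}$ at minimal Hellinger distance. Say that $b'$ beats $b$ if $\prod_aP_a'>\prod_aP_a$ at the observed data. Otherwise $b$ beats $b'$. Let $\tilde\beta$ minimize*

$$r(b)=\max\{|b-b'|:\ b'\text{ beats }b\},\qquad\max\varnothing=0.$$

**Step 3 (Debiased estimate).** *Set $b=\tilde\beta$. In each remaining group, consider the functions $\psi(t,y)$ with $|\psi|\le L\sqrt m$ that satisfy*

$$\sum_{y\in\{0,1\}^m}\psi(t,y)e^{bT}f(S)=0\quad\text{for all }t\text{ and all polynomials }f\text{ of degree at most }D. \tag{3}$$

*Among them, let $\psi_a$ maximize*

$$\min_\theta\{\mathbb E_{b,\theta}(2\psi T-\psi^2)-V_{b,\theta}\}.$$

*Evaluate these functions at the data, and put*

$$\hat\beta=\tilde\beta+\frac{\sum_a\psi_a}{\sum_a\psi_aT_a},\qquad \hat s^2=\frac{\sum_a\psi_a^2}{(\sum_a\psi_aT_a)^2}.$$

Constraint (3) removes the bias, and the maximization preserves information. Neither $\gamma$ nor the propensities are estimated.

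**Step 4 (Calibration for the winner's curse).** *Apply Steps 1–3 to each subgroup. Fix $\zeta\in(0,1/2)$, draw independent standard normal variables $Z_j$, and let $Q^*$ be the quantile function, given the data, of*

$$T^*=\max_j\{\hat s_jZ_j+n^{\zeta-1/2}(\hat\beta_j-\hat\beta_{\max})\}.$$

*Report the interval $[\hat\beta_{\max}-Q^*(1-\alpha/2),\ \hat\beta_{\max}-Q^*(\alpha/2)]$.*

## 4 Theoretical justification

### 4.1 Estimation and inference below the threshold

**Theorem 1.** *There are constants $c,C$ such that the following holds for every design with*

$$p\log(2w)\le cn,\qquad w\le cn/\log^2n.$$

*The estimator in Steps 1–2 satisfies*

$$\sup\mathbb E|\tilde\beta-\beta|\le C\big[n^{-1/2}+\exp\{-e^{cn/p}\}\big],$$

*where the supremum is over all parameters allowed by Assumption 1.*

With slightly more subjects per covariate, we also obtain normality and efficiency. Let $V_n=\sum_{i=1}^nv_i$, evaluated at the true parameters.

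**Theorem 2.** *Suppose $p\log(w+\log n)=o(n)$ and $w=O(n^{1/3})$. Along every such sequence of designs, and every sequence of parameters satisfying Assumption 1,*

$$\frac{\hat\beta-\beta}{\hat s}\rightsquigarrow N(0,1),\qquad \hat s^2\le\frac{1+o_p(1)}{V_n}.$$

For example, suppose $\beta=0$ and all propensities equal $\pi$. Then $V_n=\pi(1-\pi)\sum_i\operatorname{Var}(y_i)$. This is the information available to an analyst who knows all the values $x_i^\top\gamma$ up to a common intercept.

**Corollary 1 (Most vulnerable subgroup).** *Suppose the whole design meets the conditions of Theorem 2, each subgroup has size of order $n$, and $\beta_1,\dots,\beta_k$ are fixed. The interval in Step 4 covers $\beta_{\max}$ with probability tending to $1-\alpha$, with or without ties.*

### 4.2 Limits that apply to every method

Let every $\pi_i$ equal $1/2$, and let this be known. Define

$$\mathcal R(X)=\inf_{\hat\beta}\ \sup_{\beta,\gamma}\ \mathbb E|\hat\beta-\beta|,$$

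where the infimum is over all estimators and the parameters satisfy Assumption 1.

**Theorem 3.**

*(a) Let $1\le p\le n$ and $\ell=\lceil n/p\rceil$. There is a design of width at most one, with orthogonal columns, nonzero entries in $[1/2,1]$ and leverages at most $8p/n$, for which*

$$\mathcal R(X)\ge cn^{-1/2}+\exp(-C\ell3^\ell).$$

*(b) For every $\kappa>0$, there is a sequence of designs with entries in $\{0,1\}$, bounded width, $p\le\kappa n$ and $n\to\infty$, along which $\mathcal R(X)$ stays bounded away from zero.*

*(c) In Example 1, let the covariate values be independent, with density at most $A\ge1$ on $[-1,1]$. If $m\le0.9\log\log n$, then with probability tending to one,*

$$\mathcal R(X)\ge\tfrac14\sqrt{\log n/(An)}.$$

The proofs show that errors of these orders occur with probability bounded away from zero. Part (b) shows that the proportional-dimension theory for Gaussian designs cannot extend to all binary designs, whichever estimator is used. Part (c) shows that the obstruction is present for typical continuous covariates.

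### 4.3 The threshold

**Corollary 2.** *Fix $B>0$, and consider the designs of width at most $(\log n)^B$. There is a constant $c_B>0$ such that:*

1. *if $p\le c_Bn/\log\log n$, then $\mathcal R(X)=O(n^{-1/2})$ uniformly over these designs;*
2. *if $2n/\log\log n\le p\le n$, then $\mathcal R(X)\ge n^{-o(1)}$ for some of them.*

*Proof.* For the first claim, take $w=\lceil(\log n)^B\rceil$. When $c_B$ is small, Theorem 1 applies and $e^{cn/p}\ge\log n$. For the second, $\ell\le1+\frac12\log\log n$ gives $\ell3^\ell=o(\log n)$ in Theorem 3(a). ∎

In particular, a model size of $o(n)$ is not enough for root-$n$ inference, even with the correct covariates and perfect randomization.

## 5 Discussion

Over designs of polylogarithmic width, logistic regression needs order $\log\log n$ subjects per covariate to estimate a treatment effect at the parametric rate. No fixed ratio suffices. Any ratio of larger order than $\log\log n$ permits efficient estimation and asymptotically sharp inference on the most vulnerable subgroup.

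Three limitations remain. First, our bounds do not match for unrestricted width. There, we prove root-$n$ estimability up to order $n/\log^2n$ and impossibility from order $n/\log\log n$.

Second, the estimator is a theoretical construction with unoptimized constants. Steps 2 and 3 involve convex problems in order $4^m$ variables, which is polylogarithmic in $n$ when $m=O(\log\log n)$ but very large for wide designs.

Third, Corollary 1 is pointwise in the subgroup effects, as is the calibration theory of Guo and He (2021). It makes no claim about gaps of order $n^{-1/2}$ between the leading subgroups.

# Appendix

## A Implementation details

Put $g=\log(w+\log n)$. In both theorems, $m=\lceil\Lambda w\rceil$, with $\Lambda$ specified below.

For Theorem 1, take

$$\Lambda=\min\{n/p,\ C_0g\},\qquad q=10w,\qquad D=\lfloor e^{c_1m/q}\rfloor,\qquad N_0=N.$$

Here $c_1$ is the small constant in Lemmas 3 and 4, and $C_0$ is sufficiently large.

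For Theorem 2, take

$$\Lambda=\min\{n/p,\ g^2\},\qquad q=\lceil w\sqrt{\Lambda/g}\,\rceil,\qquad D=\lceil21Mm+3\log n\rceil,$$

$$L=\min\Big\{\frac Nm,\ \frac m{q\log D}\Big\}^{1/7},\qquad N_0=\lceil N/L\rceil.$$

## B Theoretical investigation of the estimators

### B.1 Cited results and preliminary facts

We use three published results.

* **Warren (1968).** If $r\ge q$, then $r$ real polynomials of degree at most $D$ on $\mathbb R^q$ take at most $(4eDr/q)^q$ sign patterns in $\{-1,1\}^r$.
* **Haussler (1995).** Let a class of subsets of a finite probability space have VC dimension at most $d$, and let $0<\varepsilon\le1$. There are at most $e(d+1)(2e/\varepsilon)^d$ sets such that every member of the class differs from one of them on a set of probability at most $\varepsilon$.
* **Sion (1958).** Supremum and infimum may be interchanged for a continuous concave–convex function on a product of convex sets, one of which is compact.

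Consider one retained group, and write $T_0=T-\mathbb E(T\mid t)$. Given $t$, this is a sum of independent centered Bernoulli variables. Hence $\mathbb ET_0^2\le m/4$ and $\mathbb ET_0^4\le Cm^2$. Differentiating the exponential family gives, for any function $\varphi(t,y)$,

$$\partial_b\mathbb E_{b,\theta}\varphi=\mathbb E_{b,\theta}(\varphi T_0),\qquad
|\partial_b\mathbb E_{b,\theta}\varphi|\le\sqrt m\|\varphi\|_\infty,\qquad
|\partial_b^2\mathbb E_{b,\theta}\varphi|\le m\|\varphi\|_\infty. \tag{4}$$

For the Hellinger distance $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, it also gives

$$H^2(P_{b,\theta},P_{b',\theta})\le\mathrm{KL}(P_{b,\theta},P_{b',\theta})\le m(b-b')^2/8. \tag{5}$$

Assume from now on that $D\ge21Mm$. Let $e_D$ be the degree-$D$ Taylor polynomial of the exponential. For $|u|\le Mm$,

$$|e_D(u)e^{-u}-1|\le e^{2Mm}\Big(\frac{eMm}{D+1}\Big)^{D+1}\le e^{-D}.$$

We can write $P_{b,\theta}(t,y)=A_{b,\theta}(t)e^{bT+\gamma^\top S}$, where $A_{b,\theta}(t)>0$ and $|\gamma^\top S|\le Mm$. For a finite mixture $P_{b,\Pi}=\int P_{b,\theta}\,d\Pi(\theta)$, define

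$$F_t(s)=\int A_{b,\theta}(t)\,e_D(\gamma^\top s)\,d\Pi(\theta).$$

This polynomial has degree at most $D$, and

$$\Big|\frac{e^{bT}F_t(S)}{P_{b,\Pi}(t,y)}-1\Big|\le e^{-D}\quad\text{for all }(t,y). \tag{6}$$

In particular, $F_t$ is positive at every attainable value of $S$.

### B.2 The number of treated cases cannot be predicted

Fix $(b,\theta)$, and let $P_i$ be the law of $(t_i,y_i)$. Assumption 1 bounds all four cell probabilities below by a constant $c_0>0$. In particular, $c\le v_i\le1$. Define

$$U_i=\frac{v_i(-1)^{t_i+y_i}}{P_i(t_i,y_i)},\qquad U=\sum_iU_i.$$

For any function $\varphi$,

$$\mathbb E\{U_i\varphi(t_i,y_i)\}=v_i\{\varphi(1,1)-\varphi(1,0)-\varphi(0,1)+\varphi(0,0)\}.$$

By (2) and independence,

$$\mathbb EU=0,\qquad\mathbb EU^2=\mathbb E(UT_0)=V_{b,\theta}. \tag{7}$$

**Lemma 1.** *Let $E$ be a set of pairs $(t,y)$ whose sections $E_y=\{t:(t,y)\in E\}$ form a class of VC dimension at most $d$, where $d\ge1$. Then*

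$$|\mathbb E(U1_E)|\le C\sqrt m\,(d/m)^{1/3}.$$

*Proof.* For $d>m$, use Cauchy–Schwarz. Suppose $d\le m$.

*Step 1. Make treatment and outcome independent on a random subset.* Write each $P_i$ as a mixture that gives weight $c_0$ to the uniform law on $\{0,1\}^2$. Let $W_i$ indicate the uniform component, independently across subjects. Put $B=\{i:W_i=1\}$ and

$$U'=\sum_{i\in B}\frac{4v_i}{c_0}(-1)^{t_i+y_i}.$$

Since $\mathbb P(W_i=1\mid t,y)=c_0/\{4P_i(t_i,y_i)\}$, we have $\mathbb E(U'\mid t,y)=U$. It suffices to bound $\mathbb E(U'1_E)$ conditionally on $B$ and $t_{B^c}$. We use this conditional law in the rest of the proof. Under it, $t_B$ is uniform and independent of $y$, the vector $y_B$ is uniform, and $\mathbb EU'^2\le Cm$.

*Step 2. Replace the outcome vector by a short label.* Fixing $t_{B^c}$ does not increase the VC dimension. Apply Haussler's bound with $\varepsilon=d/m$. It gives sets $E^{(1)},\dots,E^{(K)}\subseteq\{0,1\}^B$ and a label $\iota=\iota(y)$ such that

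$$\log K\le Cd\log(em/d),\qquad\mathbb P\big(1_E\ne1\{t_B\in E^{(\iota)}\}\big)\le d/m.$$

The second indicator is a function of $(t_B,\iota)$. Cauchy–Schwarz therefore gives

$$|\mathbb E(U'1_E)|\le C\sqrt d+\|\mathbb E(U'\mid t_B,\iota)\|_2.$$

*Step 3. Bound the information in the label.* The signs $(-1)^{t_i}$, $i\in B$, are orthonormal and independent of $y$. With $I$ denoting mutual information,

$$\|\mathbb E(U'\mid t_B,\iota)\|_2^2\le C\sum_{i\in B}\mathbb E\big[\mathbb E\{(-1)^{y_i}\mid\iota\}^2\big]\le2C\sum_{i\in B}I(y_i;\iota)\le2C\log K.$$

The second inequality is Pinsker's. The third uses independence of the $y_i$, which gives $\sum_{i\in B}I(y_i;\iota)\le I(y_B;\iota)$.

We have obtained the bound $C\sqrt{d\log(em/d)}$. The lemma follows because $\sqrt{u\log(e/u)}\le Cu^{1/3}$ on $(0,1]$. ∎

Say that $G(t,y)$ has *level degree $D$* if, for each $t$ and each real $u$, some polynomial $f$ of degree at most $D$ satisfies

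$$\{y:G(t,y)>u\}=\{y:f(S)>0\}.$$

Adding a function of $t$ preserves this property, and so does clipping to an interval.

**Lemma 2.** *If $G$ has level degree $D$ and $L\ge1$, then*

$$\mathbb E_{b,\theta}\min\{(T-G)^2,L^2m\}\ge V_{b,\theta}-Cm\varepsilon_L,\qquad\varepsilon_L=\frac1L+L\Big(\frac{q\log D}m\Big)^{1/3}.$$

*Proof.* Let $[z]$ denote $z$ clipped to $[-L\sqrt m/2,L\sqrt m/2]$. Put $G_0=[G-\mathbb E(T\mid t)]$.

Fix $u$, and suppose the sections of $\{G_0>u\}$ shatter $r\ge q$ treatment vectors. Each vector supplies one polynomial in $S$. Subtract a small positive constant from these polynomials, so that none vanishes at an attainable $S$ and none loses a positive value there. Warren's bound gives $2^r\le(4eDr/q)^q$, and hence $r\le Cq\log D$. Lemma 1 thus applies with $d$ of order $q\log D$. Since $\mathbb EU=0$,

$$|\mathbb E(UG_0)|=\Big|\int_{-L\sqrt m/2}^{L\sqrt m/2}\mathbb E(U1\{G_0>u\})\,du\Big|\le CLm\Big(\frac{q\log D}m\Big)^{1/3}.$$

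Also $|T_0-[T_0]|\le2T_0^2/(L\sqrt m)$, so $|\mathbb E\{U(T_0-[T_0])\}|\le Cm/L$. Finally,

$$\min\{(T-G)^2,L^2m\}\ge([T_0]-G_0)^2\ge2U([T_0]-G_0)-U^2.$$

Take expectations and use (7). ∎

### B.3 Proof of Theorem 1

**Lemma 3.** *There is $c_1>0$ such that, if $21Mm\le D\le e^{c_1m/q}$, then*

$$H(P_{b,\Pi},P_{b',\Pi'})\ge c\min\{1,\sqrt m\,|b-b'|\}-Ce^{-D}$$

*for all $b,b'\in[-M,M]$ and all finite mixtures $\Pi,\Pi'$.*

*Proof.* We may assume $\delta=b'-b>0$. Let $F_t,F_t'$ be the polynomials in (6) for the two mixtures, and set

$$G=\delta^{-1}\log\{F_t(S)/F_t'(S)\}.$$

The inequality $G>u$ is equivalent to $F_t(S)-e^{\delta u}F_t'(S)>0$. Thus $G$ has level degree $D$. By (6),

$$\big|\log(P_{b',\Pi'}/P_{b,\Pi})-\delta(T-G)\big|\le4e^{-D}.$$

Since $|e^{z/2}-1|\ge\min(1,|z|)/3$,

$$H(P_{b,\Pi},P_{b',\Pi'})\ge\tfrac13\big[\mathbb E_{b,\Pi}\min\{1,\delta^2(T-G)^2\}\big]^{1/2}-Ce^{-D}.$$

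Choose a large constant $L$, and then a small $c_1$, so that the bound in Lemma 2 is at least $cm$ for every $\theta$. Integrate that bound over $\Pi$ and use

$$\min(1,\delta^2z^2)\ge\min\{\delta^2,(L^2m)^{-1}\}\min(z^2,L^2m).\qquad∎$$

**Lemma 4.** *Let $c_1$ be sufficiently small. Suppose $21Mm\le D\le e^{c_1m/q}$ and $N_0\ge C\log(N_0m)$ for a sufficiently large $C$. Then $\mathbb E|\tilde\beta-\beta|\le C'h$ for a constant $C'$.*

*Proof.* The hypotheses make $m$ and $N_0$ large enough that $\sqrt m\,h$ is below any prescribed constant. By (5) and joint convexity of $H^2$, each member of $\mathcal C_{a,b}$ is within Hellinger distance $\sqrt m\,h$ of a mixture with effect exactly $b$. By Lemma 3, there is a constant $C_1$ such that

$$H(\mathcal C_{a,b},\mathcal C_{a,b'})\ge c\min\{1,\sqrt m\,|b-b'|\}\quad\text{whenever }|b-b'|>C_1h.$$

Let $b_0$ be a grid point within $h$ of $\beta$, and let $|b-b_0|>C_1h$. The chosen pair $P_a\in\mathcal C_{a,b_0}$, $P_a'\in\mathcal C_{a,b}$ maximizes $\sum\sqrt{P_aP_a'}$. The true law belongs to $\mathcal C_{a,b_0}$. Differentiating from $P_a$ towards the true law gives

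$$\mathbb E\sqrt{P_a'/P_a}\le\sum\sqrt{P_aP_a'}=1-H^2(P_a,P_a')/2.$$

Independence and Markov's inequality yield

$$\mathbb P(b\text{ beats }b_0)\le\exp\big[-cN_0\min\{1,m(b-b_0)^2\}\big].$$

Of any two distinct grid points, one beats the other. Hence $|\tilde\beta-b_0|\le\max\{r(\tilde\beta),r(b_0)\}=r(b_0)$. Since $N_0mh^2\ge1$,

$$\mathbb Er(b_0)\le C_1h+2h\sum_{j\ge1}je^{-cj^2}+Ch^{-1}e^{-cN_0}.$$

The condition on $N_0$ gives $e^{-cN_0}\le(N_0m)^{-1}\le h^2$. This proves the lemma. ∎

*Proof of Theorem 1.* Let $N_1=\lfloor n/m\rfloor$. The span of each group meets the span of all preceding groups in dimension at most $w$. The group ranks therefore sum to at most $p+N_1w$. Since $\Lambda\le n/p$, $m\le2\Lambda w$ and $n\le2mN_1$, we have $p\le4wN_1$. Thus

$$\sum_{a=1}^{N_1}\operatorname{rank}(\text{group }a)\le5wN_1. \tag{8}$$

With $q=10w$, at least half of the groups are retained, so $Nm\ge n/4$.

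Take $C_0\ge10/c_1$ large, and then take the constant $c$ in the theorem small. This makes $\Lambda/\log(2w)$ as large as required. As $m/q\ge\Lambda/10$, we obtain $D\ge21Mm$. Moreover,

$$N\ge\frac n{8\Lambda w}\ge C\log n,$$

because $\Lambda\le2C_0\log n$ and $w\le cn/\log^2n$. Lemma 4 bounds the risk by $C(n^{-1/2}+e^{-D})$. By the definition of $\Lambda$,

$$e^{-D}\le e\max\big\{\exp(-e^{c_1n/(10p)}),\ n^{-1}\big\}.\qquad∎$$

### B.4 Proofs of Theorem 2 and Corollary 1

**Lemma 5.** *For every $\theta$, the function $\psi$ chosen in Step 3 satisfies*

$$|\mathbb E_{b,\theta}(\psi\mid t)|\le L\sqrt m\,e^{-D},\qquad
\mathbb E_{b,\theta}(2\psi T-\psi^2)\ge V_{b,\theta}-Cm\varepsilon_L-CL^2m^2e^{-D}.$$

*Proof.* The first claim follows from (3) and (6), with $\Pi$ a point mass.

The feasible set $\Psi$ in Step 3 is compact and convex. By Sion's theorem, it suffices to show that for each finite mixture $\Pi$,

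$$\max_{\psi\in\Psi}\mathbb E_{b,\Pi}(2\psi T-\psi^2)\ge\int V_{b,\theta}\,d\Pi-Cm\varepsilon_L-CL^2m^2e^{-D}.$$

Replace $P_{b,\Pi}$ by the positive weights $\tilde P=e^{bT}F_t(S)$. By (6), this changes the objective by at most $3L^2m^2e^{-D}$.

Let $\mathcal G$ be the linear space of functions $G=f_t(S)/F_t(S)$, where each $f_t$ is a polynomial of degree at most $D$. Every member of $\mathcal G$ has level degree $D$. Constraint (3) says exactly that $\sum_{t,y}\tilde P\psi G=0$ for all $G\in\mathcal G$. A second application of Sion's theorem gives

$$\begin{aligned}
\max_{\psi\in\Psi}\sum\tilde P(2\psi T-\psi^2)
&=\inf_{G\in\mathcal G}\ \max_{|\psi|\le L\sqrt m}\sum\tilde P\{2\psi(T-G)-\psi^2\}\\
&\ge\inf_{G\in\mathcal G}\sum\tilde P\min\{(T-G)^2,L^2m\}.
\end{aligned}$$

For the inequality, take $\psi$ to be $T-G$ clipped at $\pm L\sqrt m$. Replace $\tilde P$ by $P_{b,\Pi}$ again, and apply Lemma 2 to each component of the mixture. ∎

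*Proof of Theorem 2.*

*Step 1. Tuning and the pilot.* The hypotheses give $\Lambda/g\to\infty$. By (8), the retained groups contain $(1-o(1))n$ subjects. Since $\log D=O(g)$, we have $q\log D/m\to0$. Since $w=O(n^{1/3})$, we have $m/N\to0$. Consequently,

$$L\to\infty,\qquad\varepsilon_L\to0,\qquad L^6m/N\to0,\qquad e^{-D}\le n^{-3}.$$

The pilot uses $o(n)$ subjects. Lemma 4 gives $\mathbb E|\tilde\beta-\beta|\le C\sqrt{L/n}$, so $|\tilde\beta-\beta|\le L/\sqrt n$ with probability tending to one. The pilot is independent of the remaining groups. We may therefore treat $b=\tilde\beta$ as a deterministic sequence with $|\Delta|\le L/\sqrt n$, where $\Delta=\beta-b$.

*Step 2. Information.* At the true nuisance parameters, define

$$J=\sum_a\mathbb E_b(\psi_aT_a),\qquad Q=\sum_a\mathbb E_b\psi_a^2.$$

Each $v_i$ is uniformly Lipschitz in $b$, so Lemma 5 yields

$$2J-Q\ge V_n-o(n). \tag{9}$$

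By the first claim of Lemma 5, centering each $T_a$ at its conditional mean given treatment changes $J$ by $o(1)$. Cauchy–Schwarz then gives $J\le\sqrt{nQ}/2+o(1)$. Together with (9) and $V_n\ge cn$, this shows that $J\asymp n$ and $Q\asymp n$.

*Step 3. Expansion at the true effect.* From (4) and Lemma 5,

$$\sum_a\mathbb E_\beta\psi_a=\Delta J+O(NLm^{3/2}\Delta^2)+o(1)=\Delta J+o(\sqrt n).$$

Let $\hat J=\sum_a\psi_aT_a$ and $\hat Q=\sum_a\psi_a^2$. Their summands are bounded by $Lm^{3/2}$ and $L^2m$, respectively. Using (4) for their means and Chebyshev's inequality for their fluctuations,

$$\hat J-J=O_p\big(nL^2\sqrt{m/N}\big),\qquad\hat Q-Q=O_p\big(nL^3/\sqrt N\big).$$

Both differences are $o_p(n)$, and $\Delta(\hat J-J)=o_p(\sqrt n)$. Hence

$$\hat\beta-\beta=\frac{\sum_a\psi_a-\Delta\hat J}{\hat J}=\frac{\sum_a(\psi_a-\mathbb E_\beta\psi_a)+o_p(\sqrt n)}{\hat J}.$$

*Step 4. Normality.* By (4) and Lemma 5, $\sum_a\mathbb E_\beta\psi_a^2=Q+o(n)$ and $\sum_a(\mathbb E_\beta\psi_a)^2=O(L^4m)=o(n)$. The centered sum therefore has variance $Q+o(n)$. Its summands are independent and bounded by $2L\sqrt m=o(\sqrt n)$, so Lindeberg's theorem applies.

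Finally, $\hat s^2=(1+o_p(1))Q/J^2$, and $J^2/Q\ge2J-Q\ge V_n-o(n)$. ∎

*Proof of Corollary 1.* Restricting the design to a subgroup increases neither its rank nor its width. Condition on the pilots as above, and pass to a subsequence along which $\sqrt n\,\hat s_j\to\sigma_j\in(0,\infty)$ in probability for every $j$.

The subgroup estimators are independent. Thus $\sqrt n(\hat\beta_{\max}-\beta_{\max})$ converges in law to $\max_{j:\beta_j=\beta_{\max}}\sigma_jZ_j$. The term $n^\zeta(\hat\beta_j-\hat\beta_{\max})$ tends in probability to zero if $\beta_j=\beta_{\max}$, and to $-\infty$ otherwise. The conditional law of $\sqrt n\,T^*$ therefore has the same limit. This limit has a continuous, strictly increasing distribution function, which gives the stated coverage. ∎

## C Proof of Theorem 3

We construct two distributions for a stratum's slope under which different treatment effects produce exactly the same law for the data. Neither distribution depends on the treatment assignment.

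**Lemma 6.** *Let $x\in[-1,1]^\ell$ and $0<\rho\le1$ satisfy*

$$|u^\top x|\ge\rho\quad\text{for every nonzero }u\in\{0,\pm1,\pm2\}^\ell. \tag{10}$$

*For a sufficiently large absolute constant $C$, let*

$$0\le\delta\le\exp[-C3^\ell\{\ell+\log(1/\rho)\}].$$

*Then there are distributions $\Pi,\Pi'$ for the slope on $[0,1]$ such that $(\beta=1/2,\Pi)$ and $(\beta=1/2+\delta,\Pi')$ give the same law of $y$ for every $t\in\{0,1\}^\ell$.*

*Proof.* Put $K=3^\ell$ and

$$f_b(s)=\bigotimes_{i=1}^\ell\big(1,\ \operatorname{expit}(sx_i),\ \operatorname{expit}(b+sx_i)\big)^\top\in\mathbb R^K.$$

Each probability $\mathbb P(y\mid t)$ at effect $b$ and slope $s$ is a linear function of $f_b(s)$, with coefficients depending only on $(t,y)$. It therefore suffices to match the means of these vectors.

Let $\mathsf F_b$ be the matrix with columns $f_b(j/K)$, $j=0,\dots,K-1$. We bound its inverse for $b\in[1/2,1]$, using the maximum absolute row sum as the matrix norm. With $z=e^{sx_i}$, the $i$th tensor factor is

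$$\frac1{(1+z)(1+e^bz)}\,\mathsf B\begin{pmatrix}1\\z\\z^2\end{pmatrix},\qquad
\mathsf B=\begin{pmatrix}1&1+e^b&e^b\\0&1&e^b\\0&e^b&e^b\end{pmatrix}.$$

Since $\det\mathsf B=e^b(1-e^b)$, we have $\|\mathsf B^{-1}\|\le C$. It follows that

$$\mathsf F_b=\mathsf B^{\otimes\ell}\,\mathsf V\,\mathsf D,$$

where $\mathsf D$ is diagonal with $\|\mathsf D^{-1}\|\le C^\ell$, and $\mathsf V$ is the Vandermonde matrix

$$\mathsf V_{u,j}=z_u^j,\qquad z_u=e^{u^\top x/K},\qquad u\in\{0,1,2\}^\ell.$$

The nodes $z_u$ lie in $[1/2,2]$. By (10), they are separated by at least $\rho/(2K)$. The entries of $\mathsf V^{-1}$ are coefficients of the Lagrange interpolation polynomials, so each is at most $(6K/\rho)^{K-1}$ in absolute value. Therefore

$$\|\mathsf F_b^{-1}\|\le C^\ell(6K/\rho)^K.$$

Let $\nu$ be the uniform probability vector of length $K$, and put $\nu'=\mathsf F_{1/2+\delta}^{-1}\mathsf F_{1/2}\nu$. Every entry of $f_b(s)$ is $\ell$-Lipschitz in $b$. Hence

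$$\|\nu'-\nu\|_\infty\le C^\ell(6K/\rho)^K\ell\delta\le1/K,$$

so $\nu'$ is nonnegative. The first row of each $\mathsf F_b$ consists of ones, so $\nu'$ sums to one. Take $\Pi,\Pi'$ to have weights $\nu,\nu'$ on the points $j/K$. ∎

We use two further facts. First, suppose two mixtures have effects differing by $\delta$ and total variation distance at most $1/2$. The two-point inequality gives $\mathcal R(X)\ge\delta/4$. It also shows that, at some parameter value, an error of at least $\delta/2$ has probability at least $1/4$.

Second, if the coordinates of $x$ are independent with density at most $A$, a union bound gives

$$\mathbb P\{(10)\text{ fails}\}\le2A\rho\,5^\ell. \tag{11}$$

*Part (a).* Apply (11) to the uniform law on $[1/2,1]$. It shows that some $x\in[1/2,1]^\ell$ satisfies (10) with $\rho=5^{-\ell-1}$.

Divide the subjects into $p$ strata of sizes $\lfloor n/p\rfloor$ or $\ell$. Give each stratum its own column, equal to an initial segment of $x$ on that stratum and zero elsewhere. The columns are orthogonal, the width is at most one, and each leverage is at most $4/\lfloor n/p\rfloor\le8p/n$.

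Draw the slopes independently from $\Pi$ under one hypothesis and from $\Pi'$ under the other. By Lemma 6, the laws of the entire data set coincide for $\delta=\exp(-C\ell3^\ell)$. Separately, setting $\gamma=0$ and using (5) gives $\mathcal R(X)\ge cn^{-1/2}$. Average the two bounds and adjust the constants.

*Part (b).* We may assume $\kappa\le1$. Let $\Xi$ be an $\ell\times\lfloor\kappa\ell\rfloor$ matrix of independent fair bits. The Littlewood–Offord inequality of Erdős (1945) states that a vector with $d$ nonzero entries is orthogonal to a uniform binary vector with probability at most

$$2^{-d}\binom d{\lfloor d/2\rfloor}\le\min(1/2,d^{-1/2}).$$

Treat $d\le\sqrt\ell$ and $d>\sqrt\ell$ separately. The probability that $u^\top\Xi=0$ for some nonzero $u\in\{0,\pm1,\pm2\}^\ell$ is at most

$$\ell(4\ell)^{\sqrt\ell}\,2^{-\lfloor\kappa\ell\rfloor}+5^\ell\,\ell^{-\lfloor\kappa\ell\rfloor/4}.$$

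This is less than one for a sufficiently large $\ell$. Fix such an $\ell$ and a matrix $\Xi$ for which no such $u$ exists.

Choose a short vector $\omega$ outside the finitely many hyperplanes $u^\top\Xi\omega=0$. Then $x=\Xi\omega\in[-1,1]^\ell$ satisfies (10) for some $\rho>0$. Let $X$ be block diagonal with any number of copies of $\Xi$, and take each block's coefficient vector to be a multiple of $\omega$. Lemma 6 gives identical mixtures at a separation $\delta>0$ that does not depend on $n$.

*Part (c).* Take $\ell=m$ and $\rho=5^{-m}/\log n$. Call a stratum good if it satisfies (10). By (11) and Chebyshev's inequality, with probability tending to one, at most $3An/\log n$ subjects belong to strata that are not good.

Put $\delta=\sqrt{\log n/(An)}$. Since $3^m\le(\log n)^{0.99}$, this value is allowed in Lemma 6 for large $n$. Use the two distributions from that lemma independently in the good strata, and set all other slopes to zero.

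The good strata have identical laws under the two hypotheses. By (5), the total Kullback–Leibler divergence is at most $(3An/\log n)\delta^2/8=3/8$. Pinsker's inequality makes the total variation distance less than $1/2$, and so $\mathcal R(X)\ge\delta/4$. ∎
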